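\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Xt}{\mathcal{X}^{\natural}}
\newcommand{\cx}{\le_{\rm cx}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\title{A Sharp Phase Transition for Regularized Tensor Recovery\\ from t-Product Measurements}
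\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Kaczmarz algorithms minimize a convex function of a third-order tensor subject to a t-product constraint. Their convergence theory does not say when the minimizer is the tensor that was measured. In this work, we answer this question for Gaussian sensing tensors, for every convex regularizer and every ground truth. Exact recovery has a phase transition in the number of measurement slices, located at the square of a max--min Gaussian width of the descent cone. The error in this width is linear in the number of lateral slices and only logarithmic in the other two dimensions. The proof combines a comparison inequality in the convex order with an argument that treats the frequencies in adaptively chosen groups. As special cases, we obtain the Donoho--Tanner curve for sparse tensors with spectrally flat signs, and we determine, up to a constant factor and an additive logarithm, how many slices a nuclear norm model needs to recover a given low-rank tensor.
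\end{abstract}

\section{Introduction}
Third-order tensors are a natural format for videos, hyperspectral images and other multichannel data, and the t-product \cite{KM} allows them to be handled with the tools of linear algebra. Let $\Xt\in\R^{N_2\times K\times N_3}$ be unknown and let $\cA\in\R^{N_1\times N_2\times N_3}$ be a sensing tensor. The measurement $\cB=\cA*\Xt$ passes each of the $K$ lateral slices of $\Xt$ through the same bank of $N_1$ multichannel circular convolutions. When $N_1<N_2$ the system is underdetermined, and one selects a solution with a convex regularizer $f$:
\begin{equation}\label{eq:model}
\min_{\cX\in\R^{N_2\times K\times N_3}} f(\cX)\quad\mbox{s.t.}\quad \cA*\cX=\cB .
\end{equation}

Row-action methods suit this problem well. Sch\"opfer and Lorenz \cite{SL} proved linear convergence of the randomized sparse Kaczmarz method for vectors, and Ma and Molitor \cite{MM} extended the randomized Kaczmarz method to t-product systems. Chen and Qin \cite{CQ} proposed a regularized Kaczmarz algorithm for \eqref{eq:model} and proved its convergence for strongly convex $f$. These results identify the limit of the iteration, but they leave open whether that limit is $\Xt$. In fact, the low-rank tensor recovery experiment of \cite{CQ} has $N_1>N_2$, so that the constraint alone determines the tensor.

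For unstructured Gaussian measurements the recovery question is well understood. There is a sharp transition at the squared Gaussian width, or statistical dimension, of the descent cone \cite{Gordon,DT,CRPW,ALMT}. Two features of the t-product place \eqref{eq:model} outside this theory. First, in the Fourier domain one real or complex matrix acts on $K$ columns at once. Second, there are about $N_3/2$ independent matrices of this kind, and they are coupled through $f$.

Each feature has been studied separately. For $N_3=1$, transitions in joint sparse recovery have been measured and compared with message passing predictions \cite{DD}. Very recently, asymptotic matrix versions of the convex Gaussian min--max theorem \cite{MCGMT} and of Gordon's inequality \cite{Bosch} were obtained for a fixed number of columns. For independent real blocks acting on vectors, there is a min--max theorem \cite{ABGVH} whose probability bound loses a factor of two per block. These results do not give the threshold of \eqref{eq:model}. The number of blocks may far exceed the number of rows in each, and recovery can fail through a rank-one direction at a single frequency, which a normalized optimal value need not detect.

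In this work, we show that the threshold is governed by the following quantity. Let $\mathcal D$ be the descent cone of $f$ at $\Xt$, and let $\cG\in\R^{N_2\times K\times N_3}$ have independent $N(0,1/N_3)$ entries. We call
\begin{equation}\label{eq:width}
w=\E\ \sup_{\cH\in\mathcal D\setminus\{0\}}\ \ \inf_{\cV\in\R^{K\times1\times N_3},\ \cH*\cV\ne0}\ \frac{\|\cG^T*\cH*\cV\|_F}{\|\cH*\cV\|_F}
\end{equation}
the \emph{t-width} of $\mathcal D$. For $K=N_3=1$ it is the usual symmetrized Gaussian width of the cone. Our contributions are as follows.
\begin{enumerate}
\item We locate the phase transition of \eqref{eq:model} for Gaussian $\cA$ and every convex $f$ (Theorem~\ref{thm:main}). With $\Delta$ of order $K\log(2N_2KN_3)$, recovery succeeds with high probability if $\sqrt{N_1}\ge w+\Delta$, and fails with high probability if $N_1\le w^2-\Delta\min\{\sqrt{N_2},w^{4/3}\}$. Thus the threshold is $(1+o(1))w^2$ whenever $w/\Delta\to\infty$. No smoothness, separability or incoherence is assumed.
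\item We prove that a Gaussian certificate may be multiplied by an arbitrary \emph{random} $K\times K\times N_3$ tensor at a cost that is only logarithmic in $N_3$ (Theorem~\ref{thm:cert}). This is the main step. A union bound over such factors would cost at least $\sqrt{N_3}$, even if they were well conditioned.
\item We apply these tools to sparse and low-rank tensors. The tensor nuclear norm model of \cite{CQ} almost surely fails when $N_1<N_2$. In contrast, the same algorithm with the nuclear norm of an unfolding recovers a tensor of rank $r$ and coherence $\mu$ from $O(r+\mu N_2/N_3+\log(2N_2N_3))$ slices, and the first two terms are necessary for that model (Theorem~\ref{thm:lowrank}).
\end{enumerate}

Section~\ref{sec:pre} collects notation and standard facts. Section~\ref{sec:main} proves the phase transition, Section~\ref{sec:cases} treats the special cases, and Section~\ref{sec:con} lists what remains open.

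\section{Preliminaries}\label{sec:pre}
Calligraphic letters denote tensors, $[q]=\{1,\dots,q\}$, and $c,c_0,c_1$ are positive absolute constants; $c$ may change from line to line.

\subsection{Tensor Basics}
Let $q=\lfloor N_3/2\rfloor+1$. Put $\F_j=\R$ if $j-1\in\{0,N_3/2\}$ and $\F_j=\mathbb C$ otherwise. Apply the unnormalized discrete Fourier transform to the tubes of a real $a\times b\times N_3$ tensor $\cX$ and keep the first $q$ frontal slices. This identifies $\cX$ with an element $X=(X_1,\dots,X_q)$ of
\[
\V_{a,b}=\F_1^{a\times b}\oplus\cdots\oplus\F_q^{a\times b}.
\]
The t-product becomes the blockwise product, and the transpose becomes the blockwise adjoint $X^*$ \cite{KM}. Inverses, projections and the order $\preceq$ are also understood blockwise. We write $X_J=(X_j)_{j\in J}$ and
\[
\ip{X,Y}=\sum_j{\rm Re\,Tr}(X_j^*Y_j),\qquad \|X\|_2=\ip{X,X}^{1/2},\qquad \|X\|=\|\cX\|=\max_j\sigma_{\max}(X_j).
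\]
The distances $\dist$ and $\dist_2$ refer to $\|\cdot\|$ and $\|\cdot\|_2$. The entrywise inner product of tensors differs from $\ip{\cdot,\cdot}$ only by a weight $1/N_3$ or $2/N_3$ on each block. A \emph{signed unit} is an element with a single nonzero entry, equal to $\pm1$ or, in a complex block, $\pm1$ or $\pm\mathrm i$. There are at most $4abq$ signed units in $\V_{a,b}$.

From now on $m=N_1$ and $n=N_2$. For $A\in\V_{m,n}$, the subspaces
\[
\ker A=\{H\in\V_{n,K}:AH=0\},\qquad R(A)=\{A^*\Lambda:\Lambda\in\V_{m,K}\}
\]
are orthogonal complements. Both are invariant under right multiplication by $\V_{K,K}$.

\subsection{Convex Optimization Basics}
Let $f$ be convex and lower semicontinuous, with values in $\R\cup\{\infty\}$ and $f(\Xt)<\infty$. The \emph{descent cone}
\[
\mathcal D=\{\cH: f(\Xt+\tau\cH)\le f(\Xt)\mbox{ for some }\tau>0\}
\]
is convex and $\sigma$-compact, but it need not be closed. We say that \eqref{eq:model} \emph{recovers} $\Xt$ if $\Xt$ is its unique solution. This is equivalent to $\mathcal D\cap\ker A=\{0\}$. The polar of a cone $C$ is $C^\circ=\{Z:\ip{Z,H}\le0\mbox{ for all }H\in C\}$. We work with $\sigma$-compact convex sets throughout, so their projections are Borel and all choices below can be made measurably.

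\begin{lemma}\label{lem:exhaust}
A $\sigma$-compact convex cone $C\ni0$ is an increasing union of closed convex cones.
\end{lemma}
\begin{proof}
Let $L=C\cap(-C)$ and $C'=C\cap L^\perp$. Then $C=L+C'$, and $C'\setminus\{0\}$ is convex. Write $C'\setminus\{0\}$ as an increasing union of compact sets. Their convex hulls are compact and avoid $0$, so they generate closed cones. Add $L$ to each of these.
\end{proof}

\subsection{Gaussian Basics}
An element $G\in\V_{a,b}$ is \emph{standard Gaussian} if its entries are independent centered real or circular complex Gaussians with $\E|g|^2=1$. It corresponds to a tensor with independent $N(0,1/N_3)$ entries. Its law is denoted by $\gamma$. We write $X\cx Y$ if $\E\phi(X)\le\E\phi(Y)$ for all convex $\phi$, and we use four standard facts.
\begin{itemize}
\item[(G1)] If $\Phi$ is real valued and $1$-Lipschitz for $\|\cdot\|_2$, then ${\rm Var}\,\Phi(G)\le1$ and $\Pr(\Phi(G)\ge\E\Phi(G)+u)\le e^{-u^2/2}$ for $u\ge0$.
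\item[(G2)] With probability at least $1-\eta$, we have $\big|\|G_jx\|_2-\sqrt a\big|\le c\sqrt{b+\log(2q/\eta)}$ for all $j$ and all unit vectors $x$ \cite{Ver}.
\item[(G3)] Every probability measure $\mu$ has a coupling with $\gamma$ whose mean squared $\|\cdot\|_2$-distance is at most $2\KL(\mu\|\gamma)$ \cite{Tal}.
\item[(G4)] If $\Phi$ is an $\ell$-Lipschitz map between two matrix spaces over the same field, then $\Phi(G)-\E\Phi(G)\cx\ell G'$, where $G'$ is standard Gaussian in the target space.
\end{itemize}
Fact (G4) is Maurey's argument \cite{Pis}. Represent $\Phi(G)-\E\Phi(G)$ as a Brownian integral whose integrand $\Sigma$ has operator norm at most $\ell$. Adding the integral of $(\ell^2I-\Sigma\Sigma^T)^{1/2}$ against an independent Brownian motion produces $\ell G'$, and Jensen's inequality applies.

\section{Tensor Recovery}\label{sec:main}
In this section $A\in\V_{m,n}$ and $G\in\V_{n,K}$ are independent and standard Gaussian, and $0<\eta\le1/4$. Success and failure can both be certified by showing that a random row space meets a convex set $P$. We will deduce this from a relation
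\[
(G+E)D\in P,\qquad \|E\|\le\rho,\quad D\in\V_{K,K},
\]
with $\rho$ slightly below $\sqrt m$. We first treat a fixed right factor $D$, which can be absorbed into $P$, and then a factor that depends on $G$.

\subsection{Analysis with a Fixed Right Factor}
We begin with a single block over $\F\in\{\R,\mathbb C\}$. Call the pair $(m,\rho)$ \emph{attainable} if, for every convex Lipschitz function $\phi$ on $\F^{n\times K}$,
\begin{equation}\label{eq:comp}
\E\min_{\|\Lambda\|\le1}\phi(A^*\Lambda)\le\E\min_{\|E\|\le\rho}\phi(G+E).
\end{equation}
This property is preserved when $m$ increases or $\rho$ decreases. As in the golfing scheme \cite{Gross}, we use the rows of $A$ in batches. One batch can produce any shift $E$ that is fixed in advance.

\begin{lemma}\label{lem:batch}
Let $A\in\F^{b\times n}$ be standard Gaussian. Put $\sigma_b=\sqrt{b-K}$ if $b>K$, and $\sigma_b=b/\sqrt{6K}$ if $b\le K$. For every deterministic $E$ with $\|E\|\le\sigma_b$ and every convex Lipschitz $\phi$,
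\[
\E\min_{\|\Lambda\|\le1}\phi(A^*\Lambda)\le\E\phi(G+E).
\]
\end{lemma}
\begin{proof}
In each case we will write $E=UM$, where $M\succeq\sigma_bI$ is a deterministic diagonal matrix specified below. Then $\|U\|\le1$. We may assume $U^*U=I$: otherwise append $K$ rows that make $U$ an isometry, append $K$ Gaussian columns to $A$, and let $\phi$ ignore the new rows. Put $Y=AU$. If $\Lambda$ is a function of $Y$ with $\|\Lambda\|\le1$, then
\[
A^*\Lambda=UY^*\Lambda+(I-UU^*)A^*\Lambda .
\]
Given $Y$, the second term is a centered Gaussian with covariance at most that of $(I-UU^*)G$. It therefore suffices to choose $\Lambda$ so that $Y^*\Lambda-M\cx G'$, where $G'$ is a $K\times K$ standard Gaussian matrix.

If $b>K$, take the QR factorization $Y=\Lambda T$ and let $M=\E T$. The entries of $T$ are independent. Those above the diagonal are standard Gaussian, and $T_{ii}$ is distributed as the norm of a standard Gaussian vector in $\F^{b-i+1}$. So $M\succeq\sqrt{b-K}\,I$ by (G1), and $T^*-M\cx G'$ by (G4), entry by entry.

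If $b\le K$, take the polar factorization $Y=Q|Y|$ and let $\Lambda=Q/\sqrt2$. The map $Y\mapsto Y^*\Lambda=|Y|/\sqrt2$ is $1$-Lipschitz in the Frobenius norm \cite{AY}, so (G4) applies with $M=\E|Y|/\sqrt2$. By unitary invariance $\E|Y|=(\E\,{\rm Tr}|Y|/K)I$. H\"older's inequality gives
\[
\E\,{\rm Tr}|Y|\ge\frac{(\E\,{\rm Tr}|Y|^2)^{3/2}}{(\E\,{\rm Tr}|Y|^4)^{1/2}}\ge\frac{(bK)^{3/2}}{\sqrt{bK(b+K+1)}}\ge b\sqrt{K/3}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
If $(m,\rho)$ is attainable, $\rho>0$ and $0<\theta<1$, then $(m+b,\rho')$ is attainable, where
\[
\frac1{\rho'^2}=\frac{\theta^2}{\rho^2}+\frac{(1-\theta)^2}{\theta^2\sigma_b^2}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=\theta\rho'/\rho$ and $\beta=(1-\theta)\rho'/(\theta\sigma_b)$, so that $\alpha^2+\beta^2=1$. Write $G=\alpha G'+\beta G''$ with independent standard Gaussians $G',G''$. Let $V$ minimize $\phi(G+V)$ over $\|V\|\le\rho'$, and put $\bar V=\E[V\,|\,G']$. Jensen's inequality gives $\E\phi(\alpha G'+\bar V)\le\E\phi(G+V)$. Mixing these two arguments with weights $1-\theta$ and $\theta$, we obtain
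\[
\E\phi(G+V)\ge\E\phi\big(\alpha G'+\theta V+\theta\beta G''+(1-\theta)\bar V\big)
\ge\E\min_{\|E\|\le\rho}\phi\big(\alpha(G'+E)+\theta\beta(G''+E'')\big).
\]
Here $E''=(1-\theta)\bar V/(\theta\beta)$ depends only on $G'$ and has norm at most $\sigma_b$.

Partial minimization over a convex set preserves convexity. Hence, given $G'$, Lemma~\ref{lem:batch} replaces $G''+E''$ by $A''^*\Lambda''$, where $A''$ has $b$ rows. Then, given $A''$, inequality \eqref{eq:comp} replaces $G'+E$ by $A'^*\Lambda'$, where $A'$ has $m$ rows. Thus
\[
\E\phi(G+V)\ge\E\min_{\|\Lambda'\|,\|\Lambda''\|\le1}\phi(\alpha A'^*\Lambda'+\theta\beta A''^*\Lambda'').
\]
The matrix obtained by stacking $\alpha\Lambda'$ and $\theta\beta\Lambda''$ has norm at most one.
\end{proof}

\begin{proposition}\label{prop:comp}
If $0\le\rho\le\sqrt m-24\sqrt K$, then \eqref{eq:comp} holds for every convex Lipschitz function on $\V_{n,K}$, whatever the number of blocks.
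\end{proposition}
\begin{proof}
It suffices to treat one block. Indeed, the blocks can be replaced one at a time, since minimizing over the variables of the other blocks leaves a convex Lipschitz function.

We first show that $(1,1/(8\sqrt K))$ is attainable. Let $V$ be a minimizer on the right of \eqref{eq:comp}, let $V'$ be an independent copy, and let $\xi\sim N(0,1)$ be independent of both. Since $\|V'-V\|_2\le1/4$, symmetrization gives
\[
\E V-V\cx V'-V\cx\sqrt{\pi/2}\,\xi\,(V'-V)\cx\tfrac{\sqrt\pi}{4}G\cx\tfrac12G .
\]
Therefore
\[
\E\phi(\E V+\tfrac12G)\le\tfrac12\E\phi(G+V)+\tfrac12\E\phi(2\E V-V)\le\tfrac12\E\phi(G+V)+\tfrac12\E\phi(\E V+\tfrac12G).
\]
So $\E\phi(\E V+\frac12G)\le\E\phi(G+V)$. Lemma~\ref{lem:batch}, applied to $\phi(\cdot/2)$ with $b=1$ and $E=2\E V$, proves the claim.

With $\theta=1/3$, Lemma~\ref{lem:step} doubles $\rho$ whenever $\sigma_b^2\ge32\rho^2$. Batches of sizes $2,4,8,\dots$, not exceeding $K$, then show that $(2K,\sqrt K/16)$ is attainable. Four more doublings, with $b=2K,2K,3K,9K$, give $(18K,\sqrt K)$.

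To pass from $\rho=i\sqrt K$ to $(i+1)\sqrt K$, take $\theta=i^2/(i+1)^2$. Lemma~\ref{lem:step} requires $\sigma_b^2\ge(2i+1)(1+1/i)^4K$, which holds for $b=(2i+47)K$. Thus $\rho=i\sqrt K$ is attained with $(i^2+46i-29)K\le(i+23)^2K$ rows. Take $i=\lfloor\sqrt{m/K}\rfloor-23$.
\end{proof}

\begin{proposition}\label{prop:hit}
Let $P\subset\V_{n,K}$ be nonempty and convex. If
\[
\sqrt m\ge\E\dist(G,P)+24\sqrt K+1+\sqrt{2\log(4nKq/\eta)},
\]
then $R(A)\cap P\ne\emptyset$ with probability at least $1-\eta$.
\end{proposition}
\begin{proof}
Let $u=\sqrt{2\log(4nKq/\eta)}$ and $\rho=\sqrt m-24\sqrt K$. For a signed unit $U$, put $d_U=\min_{\|\Lambda\|\le1}\dist(U+A^*\Lambda,P)$. Proposition~\ref{prop:comp} and (G1) give
\[
\E d_U\le\E(\dist(G,P)+1-\rho)_+\le e^{-u^2/2}.
\]
If $R(A)$ misses $P$, there is $H\ne0$ orthogonal to $R(A)$ with $\ip{H,\cdot}\le0$ on $P$. Normalize $H$ so that the absolute values of its real coordinates sum to one. Then $\ip{H,Y}\le\|Y\|$ for all $Y$, so $d_U\ge\ip{H,U}_+$ and $\sum_Ud_U\ge1$. Markov's inequality completes the proof.
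\end{proof}

\subsection{Analysis with a Random Right Factor}
Conditioning on a right factor with $q$ blocks leaves $G$ in a convex set whose measure may be exponentially small in $q$. Such a set can be far from a typical Gaussian. The next lemma shows that most of its points nevertheless lie in a \emph{section} that is close to one. The choice of a minimal section follows the spread arguments of \cite{ALWZ,FKNP}.

For $J\subset[q]$, let $\V_J$ be the sum of the blocks of $\V_{n,K}$ indexed by $J$. For $F\subset\V_J$, $I\subset J$ and $z\in\V_{J\setminus I}$, write $F(z)=\{y\in\V_I:(y,z)\in F\}$.

\begin{lemma}\label{lem:section}
Let $J\ne\emptyset$, let $F\subset\V_J$ be convex, and let $L\ge\log(2q)$. Call $x\in F$ \emph{good} if there is a nonempty $I\subset J$ with
\[
\E\dist\big(G_I,F(x_{J\setminus I})\big)\le u:=12\sqrt{L\log_2(2q)},
\]
and \emph{bad} otherwise. The bad points of $F$ have Gaussian measure at most $e^{-L|J|}$.
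\end{lemma}
\begin{proof}
Suppose not. Choose a minimal nonempty $I\subset J$ for which the set of bad points has a section $F_0\subset\V_I$, at some $z\in\V_{J\setminus I}$, with $\gamma(F_0)>e^{-L|I|}$. Let $\nu$ be $\gamma$ conditioned on $F_0$. By minimality, its marginal densities satisfy
\begin{equation}\label{eq:spread}
p_T(y)=\frac{\gamma(F_0(y))}{\gamma(F_0)}\le e^{L|T|}\qquad(T\subset I,\ y\in\V_T).
\end{equation}
We will show that $\E\dist(G_I,F(z))\le u$. Then the points $(y,z)$ with $y\in F_0$ are good, which is a contradiction.

Write $G$ for $G_I$. Let $d$ be the distance to $F(z)$ in the norm $\max_j\|X_j\|_2$, which dominates $\|X\|$. The function $d$ is convex. Its gradient $h=\nabla d(G)$ exists almost surely and satisfies
\[
\sum_j\|h_j\|_2\le1,\qquad d(G)\le\ip{h,G-x}\quad\mbox{for all }x\in F(z).
\]
Rank the indices by decreasing $\|h_j\|_2$. For $0\le s\le\log_2|I|$, let $T_s$ consist of the indices with ranks in $[2^s,2^{s+1})$. Put $U_s=T_0\cup\dots\cup T_s$ and $U_{-1}=\emptyset$. For $s\ge1$, each $\|h_j\|_2$ with $j\in T_s$ is at most the average over $T_{s-1}$. Hence
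\begin{equation}\label{eq:levels}
\sum_s2^{s/2}\|h_{T_s}\|_2\le3 .
\end{equation}

We now generate $G$ together with a point $x\in F_0$, one level at a time. At step $s$, draw $T_s$ from its conditional law given $(T_0,\dots,T_{s-1},G_{U_{s-1}})$. Let $\mu_s$ be the conditional law of $G_{T_s}$ given $(T_0,\dots,T_s,G_{U_{s-1}})$. Let $\nu_s$ be the probability measure on $\V_{T_s}$ with density
\[
p_{U_s}(x_{U_{s-1}},\cdot)/p_{U_{s-1}}(x_{U_{s-1}})
\]
with respect to $\gamma$. Draw $(G_{T_s},x_{T_s})$ from a coupling of $\mu_s$ and $\nu_s$ that minimizes the mean squared distance. This procedure preserves the joint law of $G$ and the sets $T_s$. At the end $p_I(x)>0$, so $x\in F_0\subset F(z)$.

Given a value of $(T_0,\dots,T_s)$ of probability $\pi$, the law of $G$ has relative entropy $\log(1/\pi)$ with respect to $\gamma$. There are at most $q^{|U_s|}$ such values, so the chain rule gives
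\[
\E\KL(\mu_s\|\gamma)\le|U_s|\log q\le2^{s+1}L .
\]
For $\nu_s$, nonnegativity of relative entropy, telescoping and \eqref{eq:spread} give
\[
\E\KL(\nu_s\|\gamma)\le\sum_{i\le s}\E\KL(\nu_i\|\gamma)=\E\log p_{U_s}(x_{U_s})\le2^{s+1}L .
\]
By (G3) and the triangle inequality, $\E\|G_{T_s}-x_{T_s}\|_2^2\le16\cdot2^sL$. Together with \eqref{eq:levels}, this yields
\[
\E d(G)\le3\,\E\max_s2^{-s/2}\|G_{T_s}-x_{T_s}\|_2\le3\sqrt{16L\log_2(2q)}=u.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:finite}
Let $P\subset\V_{n,K}$ be convex, and let $\mathcal N_j\subset\F_j^{K\times K}$, $j\in[q]$, have at most $N_0$ elements each. Let $\Omega$ be the event that $(G+E)D\in P$ for some $\|E\|\le\rho$ and some $D\in\prod_j\mathcal N_j$. If
\[
\sqrt m\ge\rho+24\sqrt K+c\sqrt{\log(2q)\log(2nKqN_0/\eta)},
\]
then $\Pr(\Omega)\cdot\Pr(R(A)\cap P=\emptyset)\le\eta$.
\end{proposition}
\begin{proof}
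For $J\subset[q]$ and $D_J\in\prod_{j\in J}\mathcal N_j$, call $(J,D_J)$ \emph{feasible} if there is $Z\in P$ with
\begin{equation}\label{eq:feas}
Z_j=(G_j+E_j)D_j,\ \ \|E_j\|\le\rho\quad(j\in J),\qquad Z_j\in R(A_j)\quad(j\notin J).
\end{equation}
For fixed $J$, $D_J$ and $A_{J^c}$, the values of $G_J$ that make the pair feasible form a convex set $F$. Apply Lemma~\ref{lem:section} with $L=\log(4qN_0/\eta)$. The probability that $G_J$ is a bad point of $F$ for some pair with $J\ne\emptyset$ is at most
\[
\sum_{J\ne\emptyset}(N_0e^{-L})^{|J|}\le e^{\eta/4}-1\le\eta/2 .
\]

Now reveal $G$. On $\Omega$, choose $D$ so that $([q],D)$ is feasible. Suppose we have reached a feasible pair $(J,D_J)$ with $J\ne\emptyset$, having revealed only the blocks $A_{J^c}$ of $A$. If $G_J$ is bad, stop. Otherwise choose $I\subset J$ as in Lemma~\ref{lem:section}. Let $P'$ be the set of all $Y\in\V_I$ for which some $Z\in P$ has $Z_I=YD_I$ and satisfies \eqref{eq:feas} outside $I$.

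The set $P'$ is convex, and every point of the section $F(G_{J\setminus I})$ is within distance $\rho$ of it. So a fresh standard Gaussian has expected distance at most $\rho+u$ from $P'$. Both $I$ and $P'$ are determined by what has been revealed, and $A_I$ is still standard Gaussian. Reveal it. By Proposition~\ref{prop:hit}, $R(A_I)$ meets $P'$ with conditional probability at least $1-\eta/(2q)$. In that case $(J\setminus I,D_{J\setminus I})$ is feasible, and we continue.

There are at most $q$ steps, and reaching $J=\emptyset$ means that $R(A)$ meets $P$. Hence the probability that $\Omega$ occurs and $R(A)$ misses $P$ is at most $\eta$. These two events are independent.
\end{proof}

A general right factor can be so ill conditioned that no small net describes it. We remove this obstacle with a one-sided block version of Forster's transform \cite{For}. The passage to a subspace is as in \cite{DKT}. Put $k=Kq$.

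\begin{lemma}\label{lem:forster}
Let $D\in\V_{K,K}$ be random and nonzero. There are a deterministic orthogonal projection $\Pi\ne0$ and a deterministic $S=\Pi S\Pi\succeq\Pi$ in $\V_{K,K}$ such that
\[
\E\big[1_{\{D=D\Pi\}}\tilde D^*\tilde D\big]\succeq\frac{\Pi}{4k^2},\qquad\mbox{where }\tilde D=\frac{DS^{1/2}}{\|DS^{1/2}\|_2}.
\]
If $D$ is almost surely invertible, then $\Pi=I$.
\end{lemma}
\begin{proof}
Choose $\Pi\ne0$ of minimal total rank $r$ subject to $\Pr(D=D\Pi)\ge r/k$. The identity satisfies this condition, and it is the only projection that does when $D$ is invertible. Let $v$ be a unit vector in the range of some block $\Pi_j$. By minimality, or by $D\ne0$ when $r=1$, we have $\Pr(D=D\Pi,\ D_jv\ne0)\ge1/k$. By compactness there is $\tau>0$ such that, for all such $j$ and $v$,
\[
\Pr\big(D=D\Pi,\ \|D_jv\|_2>\tau\|D\|_2\big)\ge1/(2k).
\]
Over $S=\Pi S\Pi\succeq\Pi$, with the determinant taken on the range of $\Pi$, minimize
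\[
\E\Big[1_{\{D=D\Pi\}}\log\frac{\|DS^{1/2}\|_2^2}{\|D\|_2^2}\Big]-\frac1{4k^2}\log\det S .
\]
The integrand is nonnegative. Taking for $v$ a top eigenvector of $S$ shows that the objective is at least $\frac1{2k}\log(\tau^2\|S\|)-\frac1{4k}\log\|S\|$, so a minimizer exists. At a minimizer, the derivative in the direction $S^{1/2}NS^{1/2}$ is nonnegative for every $N=\Pi N\Pi\succeq0$. This is the asserted inequality.
\end{proof}

\begin{theorem}\label{thm:cert}
Let $C\subset\V_{n,K}$ be a convex cone, and let $\Delta_0=c_1K\log(2nKq/\eta)$ with $c_1$ sufficiently large.
\begin{itemize}
\item[(a)] Suppose that, with probability at least $1/2$, there are $\|E\|\le\rho$ and an invertible $D$ with $(G+E)D\in C^\circ$. If $\sqrt m\ge\rho+\Delta_0$, then $C\cap\ker A=\{0\}$ with probability at least $1-\eta$.
\item[(b)] Suppose that, with probability at least $1/2$, there are $\|E\|\le\rho$ and $D\ne0$ with $(G+E)D\in C$. If $n-m\ge(\rho+\Delta_0)^2$, then $C\cap\ker A\ne\{0\}$ with probability at least $1-\eta$.
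\end{itemize}
\end{theorem}
\begin{proof}
Let $P=C^\circ$ in case (a) and $P=C$ in case (b). We claim that there is a deterministic projection $\Pi\ne0$, equal to $I$ in case (a), such that
\begin{equation}\label{eq:cover}
\Pr\big(P+R(A)\supset\V_{n,K}\Pi\big)\ge1-\eta\qquad\mbox{whenever }\sqrt m\ge\rho+\Delta_0-1 .
\end{equation}
This gives (a) at once. For (b), note that $\ker A$ has the law of $R(A')$, where $A'$ is standard Gaussian with $n-m$ rows. Let $a$ be the last row of $A'$ and let $A''$ consist of the others. Fix $\lambda=\lambda\Pi\ne0$ in $\V_{1,K}$. Applying \eqref{eq:cover} to $A''$, we can write $a^*\lambda=H+A''^*\Lambda$ with $H\in C$. Then $H\in R(A')$, and $H\ne0$ because $A'^*$ is almost surely injective.

To prove \eqref{eq:cover}, we may assume $\rho\le\sqrt n$, since otherwise $R(A)$ is the whole space. With probability at least $1/4$, a pair $(E,D)$ as in the hypothesis exists and $\|G\|_2\le2\sqrt{nk}$. Apply Lemma~\ref{lem:forster} conditionally on this event. Let $\Omega$ be the subevent on which $D=D\Pi$, and put $P_0=(P\cap\V_{n,K}\Pi)S^{1/2}$. Then
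\begin{equation}\label{eq:iso}
(G+E)\tilde D\in P_0\ \mbox{ and }\ \|\tilde D\|_2=1\ \mbox{ on }\Omega,\qquad \E[1_\Omega\tilde D^*\tilde D]\succeq\Pi/(16k^2).
\end{equation}

Let $\epsilon=1/(50nk^3)$. Let $\mathcal N_j$ be an $\epsilon$-net of the Frobenius unit ball of $\F_j^{K\times K}$, of size at most $N_0=(3/\epsilon)^{2K^2}$. Round $\tilde D$ blockwise to $D'\in\prod_j\mathcal N_j$. Call $B\in\mathcal N_j$ \emph{popular} if $\Pr(\Omega,\ D'_j=B)\ge1/(64k^2N_0)$. The unpopular values have total probability at most $1/(64k^2)$. So \eqref{eq:iso} implies, for every nonzero $H_j=H_j\Pi_j$,
\begin{equation}\label{eq:popular}
\max_{B\ \rm popular}\|H_jB^*\|_2\ge\Big(\frac{\sqrt3}{8k}-\epsilon\Big)\|H_j\|_2\ge\frac{\|H_j\|_2}{8k}.
\end{equation}

Fix $j$, a popular $B\in\mathcal N_j$, and a signed unit $U$ in block $j$. On the event $\Omega\cap\{D'_j=B\}$, the point $(G+E-U)D'$ lies in the deterministic convex set
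\[
P_{j,B,U}=P_0-UB+\{Y:\|Y\|_2\le\epsilon'\},\qquad\epsilon'=3\epsilon\sqrt{nkq}.
\]
There are at most $4nkN_0$ such sets. Apply Proposition~\ref{prop:finite} to each, with $\rho+1$ in place of $\rho$ and $\eta/(256nk^3N_0^2)$ in place of $\eta$. Since $\log N_0\le cK^2\log(2nk)$, its hypothesis holds when $c_1$ is large. Thus, with probability at least $1-\eta$, the space $R(A)$ meets all of these sets.

Suppose this happens but $P_0+R(A)\Pi\ne\V_{n,K}\Pi$. Then there is $H=H\Pi$ with $\|H\|_2=1$ that is orthogonal to $R(A)$ and satisfies $\ip{H,\cdot}\le0$ on $P_0$. Pairing $H$ with a point of $R(A)\cap P_{j,B,U}$ gives $\ip{H_jB^*,U}\le\epsilon'$. As $U$ is arbitrary,
\[
\|H_jB^*\|_2\le\sqrt{2nK}\,\epsilon'\le1/(10k^2)
\]
for all $j$ and all popular $B$. This contradicts \eqref{eq:popular} for a block with $\|H_j\|_2\ge q^{-1/2}$. Hence $P_0+R(A)\Pi=\V_{n,K}\Pi$. Multiplying on the right by the pseudoinverse of $S^{1/2}$ proves \eqref{eq:cover}.
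\end{proof}

\subsection{The Phase Transition}
For a cone $C\subset\V_{n,K}$, define
\[
\omega_C(G)=\sup_{H\in C\setminus\{0\}}\ \min\big\{\|G_j^*h\|_2:\ j\in[q],\ h\in{\rm range}(H_j),\ \|h\|_2=1\big\},
\]
with $\omega_{\{0\}}=0$. This function is $1$-Lipschitz and at most $\|G\|$. The infimum in \eqref{eq:width} is attained at a single frequency, so $w=\E\,\omega_{\mathcal D}(G)$. The next lemma is deterministic. It shows that $\omega_C(G)$ decides which of the two certificates in Theorem~\ref{thm:cert} is available.

\begin{lemma}\label{lem:alt}
Let $C$ be a convex cone, $G\in\V_{n,K}$ and $t>0$.
\begin{itemize}
\item[(a)] If $C$ is closed, $G^*G\succ tI$ and $\omega_C(G)^2<t$, then $(G-F)D\in C^\circ$ for some $\|F\|^2\le t$ and some invertible $D$.
\item[(b)] If $\omega_C(G)^2>t$, then $(G-E)D\in C$ for some $\|E\|^2\le\|G\|^2-t$ and some $D\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
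(a) Let $E$ range over the compact convex set $\{E^*E\preceq G^*G-tI\}$, and put $F=G-E$. The constraint reads $G^*F+F^*G\succeq F^*F+tI$. So for every block $j$ and vector $x$,
\[
2\|x\|_2\|G_j^*F_jx\|_2\ge\|F_jx\|_2^2+t\|x\|_2^2\ge2\sqrt t\,\|x\|_2\|F_jx\|_2 .
\]
Thus $F_j$ is injective and $\|G_j^*h\|_2\ge\sqrt t\|h\|_2$ on its range. Since $\omega_C(G)^2<t$, no $FB$ with $0\ne B\in\V_{K,K}$ belongs to $C$. By compactness, $\dist_2(FB,C)/\|B\|_2$ is bounded away from zero. Consequently
\[
\tfrac12\dist_2\big((G-E)B,C\big)^2-\sum_j\log|\det B_j|
\]
attains its minimum at some $(E,B)$ with $B$ invertible.

Let $Z$ be the projection of $FB$ onto $C^\circ$, which is the gradient of $\frac12\dist_2(\cdot,C)^2$ at $FB$. Stationarity in $B$ gives $F^*ZB^*=I$. The problem in $E$ is convex, and $E=0$ is strictly feasible. So there is a multiplier $S\succeq0$ with
\[
ZB^*=ES,\qquad S(G^*G-tI-E^*E)=0 .
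\]
Then $F^*ES=I$. Hence $S$ is invertible, $F^*E=S^{-1}$ and $E^*E=G^*G-tI$. Expanding $G^*G=(F+E)^*(F+E)$ gives $F^*F=tI-2S^{-1}\preceq tI$. Finally, $Z=(G-F)D$ with $D=S(B^*)^{-1}$.

(b) Take $H\in C\setminus\{0\}$ for which the minimum in the definition of $\omega_C(G)$ exceeds $\sqrt t$. In the blocks with $H_j=0$, put $E_j=0$ and $D_j=0$. In the other blocks, let $Q_j$ be an orthonormal basis of the range of $H_j$, and let $\Pi_j$ project onto the range of $G_j^*Q_j$. Put
\[
E_j=(I-Q_jQ_j^*)G_j\Pi_j,\qquad D_j=(Q_j^*G_j)^\dagger Q_j^*H_j .
\]
The matrix $Q_j^*G_j$ has full row rank and singular values at least $\sqrt t$. Therefore $\|E_j\|^2\le\|G_j\|^2-t$ and $(G_j-E_j)D_j=Q_jQ_j^*G_jD_j=H_j$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be convex and lower semicontinuous with $f(\Xt)<\infty$, and let $w$ be the t-width \eqref{eq:width} of its descent cone at $\Xt$. Let $\cA$ have independent $N(0,1)$ entries, and let $\cB=\cA*\Xt$. For $0<\eta\le1/4$, put $\Delta=c_0K\log(2N_2KN_3/\eta)$.
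\begin{itemize}
\item[(a)] If $\sqrt{N_1}\ge w+\Delta$, then \eqref{eq:model} recovers $\Xt$ with probability at least $1-\eta$.
\item[(b)] If $1\le N_1\le w^2-\Delta\min\{\sqrt{N_2},\,w^{4/3}\}$, then \eqref{eq:model} recovers $\Xt$ with probability at most $\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
The scale of $\cA$ is irrelevant, so we take $A$ standard Gaussian. Put $r=\sqrt{\Delta_0}$. For large $c_1$ we have $r\ge1$, and by (G1) and (G2) each of the following holds with probability at least $1-\eta$:
\[
|\omega_{\mathcal D}(G)-w|<r;\qquad \big|\|G_jx\|_2-\sqrt n\big|\le r\ \mbox{ for all $j$ and all unit vectors $x$}.
\]

(a) If $m\ge n$, then $\ker A=\{0\}$ almost surely. Otherwise $w+r<\sqrt n-r$ for large $c_0$. Let $C\subset\mathcal D$ be a closed convex cone. With probability at least $1/2$, Lemma~\ref{lem:alt}(a) applies to $C$ with $\sqrt t=w+r$. Theorem~\ref{thm:cert}(a) then gives $\Pr(C\cap\ker A\ne\{0\})\le\eta$. By Lemma~\ref{lem:exhaust}, the same bound holds for $\mathcal D$.

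(b) We first show that, for every convex cone $C$,
\begin{equation}\label{eq:fail}
\Pr(\omega_C(G)^2>t)\ge\tfrac34\ \mbox{ and }\ 1\le m\le t-8\Delta_0\sqrt n\quad\Longrightarrow\quad\Pr(C\cap\ker A\ne\{0\})\ge1-\eta .
\end{equation}
By Lemma~\ref{lem:alt}(b), the hypothesis of Theorem~\ref{thm:cert}(b) holds with $\rho^2=n-t+3\Delta_0\sqrt n\ge0$. Since $t\ge8\Delta_0\sqrt n$, we get $\rho\le\sqrt n$ and $5\Delta_0\le\sqrt n$. Hence $(\rho+\Delta_0)^2\le n-t+8\Delta_0\sqrt n\le n-m$, which proves \eqref{eq:fail}.

The hypothesis of (b) forces $w>r$. Take $t=(w-r)^2$. From $\omega_{\mathcal D}(G)\le\|G\|$ we get $w\le\sqrt n+2r$, so $t\ge w^2-6\Delta_0\sqrt n$. Now \eqref{eq:fail} settles the case $\sqrt n\le w^{4/3}$.

In the other case we reduce the dimension to $M=\lceil w^{8/3}\rceil\le n$. The hypothesis gives $w^{2/3}\ge\Delta$, so $M\ge\max\{m,K,r^2\}$. Let $\tilde A\in\V_{M,n}$ and $\tilde G\in\V_{M,K}$ be independent standard Gaussians, and let $\tilde G=O|\tilde G|$ be the polar factorization. Given $\tilde G$, the element $G=\tilde A^*O$ is standard Gaussian and independent of $(I-OO^*)\tilde A$.

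When $\omega_{\mathcal D}(G)^2>t$, choose a witness $H\in\mathcal D$ depending only on $G$. With probability at least $1-3\eta$, such an $H$ exists and all unit vectors $h\in{\rm range}(H_j)$, $j\in[q]$, satisfy
\[
\|\tilde G_j^*\tilde A_jh\|_2\ge(\sqrt M-r)\|G_j^*h\|_2,\qquad \|\tilde A_jh\|_2^2\le\|G_j^*h\|_2^2+(\sqrt M+r)^2 .
\]
In that case $\tilde AH\ne0$ and
\[
\omega_{\tilde A\mathcal D}(\tilde G)^2>\frac{t(\sqrt M-r)^2}{t+(\sqrt M+r)^2}\ge t\Big(1-\frac{4r}{\sqrt M}-\frac tM\Big)\ge w^2-7\Delta_0w^{4/3}.
\]
By Markov's inequality, outside a set of $\tilde A$ of probability $12\eta$, this bound has conditional probability at least $3/4$. For such $\tilde A$, apply \eqref{eq:fail} in dimension $M$ to the cone $\tilde A\mathcal D$ and an independent standard Gaussian $A'\in\V_{m,M}$. If $m\le w^2-19\Delta_0w^{4/3}$, we find that $\mathcal D\cap\ker(A'\tilde A)\ne\{0\}$ with probability at least $1-13\eta$. The kernel of $A'\tilde A$ has the same law as that of $A$. Replacing $\eta$ by $\eta/13$ and enlarging $c_0$ completes the proof.
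\end{proof}

For a finite $\alpha_f$-strongly convex $f$, the algorithm of \cite{CQ} starts from $\cZ^{(0)}\in R(\cA)$ and iterates
\begin{equation}\label{eq:alg}
\cX^{(l)}=\nabla f^*(\cZ^{(l)}),\qquad \cZ^{(l+1)}=\cZ^{(l)}+t\,\cA(i_l)^T*\frac{\cB(i_l)-\cA(i_l)*\cX^{(l)}}{\|\cA(i_l)\|_F^2},
\end{equation}
where $\cA(i)$ is the $i$th horizontal slice. If $0<t<2\alpha_f/N_3$ and every slice is used infinitely often, then $\cX^{(l)}$ converges to the solution of \eqref{eq:model} \cite[Theorem 3.3]{CQ}. This gives the following consequence.

\begin{corollary}
Under these assumptions, the iterates \eqref{eq:alg} converge to $\Xt$ with probability at least $1-\eta$ in case (a) of Theorem~\ref{thm:main}, and with probability at most $\eta$ in case (b).
\end{corollary}

\begin{remark}\rm
For $K=N_3=1$, Theorem~\ref{thm:main} gives the transition of \cite{ALMT} up to a logarithmic factor in the window, and Proposition~\ref{prop:comp} is a form of Gordon's inequality \cite{Gordon}. Unlike the comparisons in \cite{MCGMT,Bosch}, Proposition~\ref{prop:comp} is nonasymptotic, at the price of $24\sqrt K$ in the radius. For fixed $K$ and $w^2$ proportional to $N_2$, the transition remains sharp for tubes as long as $N_3=\exp(o(\sqrt{N_2}))$.
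\end{remark}

\section{Special Cases of the Recovery Model}\label{sec:cases}
Throughout this section, $\cA$ has independent $N(0,1)$ entries.

\subsection{Sparse Recovery}
The entrywise $\ell_1$-norm separates over lateral slices, so we take $K=1$. For $0<\varepsilon<1$ and $\xi\sim N(0,1)$, the Donoho--Tanner curve \cite{DT,ALMT} is $\psi(\varepsilon)=\min_{\tau>0}h(\tau)$, where
\[
h(\tau)=\varepsilon(1+\tau^2)+(1-\varepsilon)\E(|\xi|-\tau)_+^2 .
\]
If $\Xt$ has $s$ nonzero entries, then $\|\sgn\Xt\|^2\ge s$. Equality means that the sign pattern has the same energy at every frequency.

\begin{corollary}
Let $K=1$, $f=\|\cdot\|_1$, $N_2\to\infty$ and $\log N_3=o(\sqrt{N_2})$. Suppose that $s/(N_2N_3)\to\varepsilon$, $\|\sgn\Xt\|^2/s\to1$ and $N_1/N_2\to\delta$. Then the probability of recovery tends to one if $\delta>\psi(\varepsilon)$, and to zero if $\delta<\psi(\varepsilon)$.
\end{corollary}
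\begin{proof}
Let $g=\sqrt{N_3}\,\cG$ and fix $\tau>0$. Let $\cZ$ equal $\tau\sgn\Xt$ on the support of $\Xt$, and $g$ clipped to $[-\tau,\tau]$ elsewhere. Put $\cH=g-\cZ$. Each of these tensors has independent entries. So the expected squared norm of a Fourier block is the squared norm of its mean plus the sum of the variances of all entries of the tensor. The block norms are $\sqrt{N_3}$-Lipschitz in $g$. By (G1) and a union bound, with probability tending to one,
\[
\|\cH\|^2\le(h(\tau)+o(1))N_2N_3,\qquad\|\cZ\|^2\le(z(\tau)+o(1))N_2N_3,
\]
where $z(\tau)=\varepsilon\tau^2+(1-\varepsilon)\E\min\{|\xi|,\tau\}^2=1-h(\tau)+\tau h'(\tau)$.

Let $\tau_*$ minimize the strictly convex function $h$. Since $\cZ\in\tau\partial f(\Xt)$, we have $ZD\in\mathcal D^\circ$, where $D$ holds the block weights of the entrywise inner product. Theorem~\ref{thm:cert}(a) with $\tau=\tau_*$ and $E=-H/\sqrt{N_3}$ proves success.

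For $\tau>\tau_*$, the law of large numbers shows that the derivative of $f$ at $\Xt$ in the direction $\cH$ is $-(h'(\tau)/2+o(1))N_2N_3<0$. So $\cH\in\mathcal D$ with probability tending to one. Theorem~\ref{thm:cert}(b) with $E=-Z/\sqrt{N_3}$ proves failure when $1-\delta>z(\tau)$. Let $\tau$ decrease to $\tau_*$.
\end{proof}

\subsection{Tensor Nuclear Norm Regularization}
The low-rank model of \cite{CQ} uses the tensor nuclear norm $\|\cdot\|_{\rm tnn}$, which is the sum of the nuclear norms of the Fourier slices. The following observation is known for matrices \cite{LRR}.

\begin{proposition}
Let $f=\|\cdot\|_{\rm tnn}$ or $f=\lambda\|\cdot\|_{\rm tnn}+\frac12\|\cdot\|_F^2$ with $\lambda>0$. If $N_1<N_2$ and $\Xt\ne0$, then \eqref{eq:model} almost surely does not recover $\Xt$.
\end{proposition}
\begin{proof}
Project the columns of each $X^\natural_j$ onto the range of $A_j^*$. The result is feasible, its singular values are no larger, and it almost surely differs from $\Xt$.
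\end{proof}

By contrast, $O(r(N_2+K)N_3)$ unstructured Gaussian measurements allow $\|\cdot\|_{\rm tnn}$ to recover a tensor of tubal rank $r$ \cite{LFLY}. Thus the threshold of \eqref{eq:model} cannot be found by comparing the number $N_1KN_3$ of scalar measurements with the statistical dimension.

\subsection{Low-Rank Tensor Recovery}
Undersampling becomes possible when the regularizer couples the frequencies. Let $\cX_{(1)}\in\R^{N_2\times KN_3}$ consist of the frontal slices of $\cX$ placed side by side. Its rank is at most the CP rank of $\cX$. Consider
\begin{equation}\label{eq:lr}
f(\cX)=\lambda\|\cX_{(1)}\|_*+\tfrac12\|\cX\|_F^2 ,
\end{equation}
for which $\nabla f^*$ in \eqref{eq:alg} is singular value thresholding of the unfolding. Let $\Xt_{(1)}=U\Sigma V^T$ be a compact singular value decomposition of rank $r\ge1$. Define $\cV\in\R^{r\times K\times N_3}$ by $\cV_{(1)}=V^T$. The \emph{coherence} $\mu=\|\cV\|^2\in[1,N_3]$ measures how unevenly $V$ is spread over the frequencies.

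\begin{theorem}\label{thm:lowrank}
Let $f$ be given by \eqref{eq:lr} with $\lambda\ge\sigma_{\max}(\Xt_{(1)})$, and let $0<\eta\le1/4$.
\begin{itemize}
\item[(a)] If $N_1\ge c\,\big(r+\mu N_2/N_3+\log(2N_2N_3/\eta)\big)$, then \eqref{eq:model} recovers $\Xt$ with probability at least $1-\eta$.
\item[(b)] The probability of recovery is zero if $N_1<r$, and it never exceeds $4N_1N_3/(\mu N_2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $M=I+\Sigma/\lambda$, so that $I\preceq M\preceq2I$. Since $f$ is strongly convex, recovery holds exactly when $R(\cA)$ meets
\[
\lambda^{-1}\partial f(\Xt)=\{\cZ:\ \cZ_{(1)}=UMV^T+W,\ U^TW=0,\ WV=0,\ \sigma_{\max}(W)\le1\}.
\]
For a matrix $N$, let $[N]$ be the tensor whose first frontal slice is $N$ and whose other frontal slices vanish. All its Fourier blocks equal $N$.

(a) Let $P$ be the convex set of all $\cY\in\R^{N_2\times r\times N_3}$ such that $\cY*\cV$ is a positive multiple of a subgradient of $f$ at $\Xt$. It suffices to find a tensor $\cA^T*\Lambda$ in $P$. We use Proposition~\ref{prop:hit} with $r$ in place of $K$.

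Let $\cG\in\R^{N_2\times r\times N_3}$ have independent $N(0,1/N_3)$ entries, and put $\Gamma=(\cG*\cV)_{(1)}$ and $\tau=\sigma_{\max}(\Gamma)$. We have $\Gamma=\cG_{(1)}T$ for a block circulant matrix $T$ with $\sigma_{\max}(T)^2=\mu$ and $\|T\|_F^2=rN_3$. Chevet's inequality \cite{Ver} gives $\E\tau\le c(\sqrt{\mu N_2/N_3}+\sqrt r)$. With $Q=I-UU^T$, let
\[
\cY=[Q]*\cG+[\tau UM-Q\Gamma V].
\]
Then $(\cY*\cV)_{(1)}=\tau UMV^T+Q\Gamma(I-VV^T)$, so $\cY\in P$. Moreover, $\|\cY-\cG\|\le\|[U^T]*\cG\|+3\tau$, and $[U^T]*\cG$ is standard Gaussian in $\V_{r,r}$. By (G2),
\[
\E\dist(G,P)\le c\big(\sqrt r+\sqrt{\mu N_2/N_3}+\sqrt{\log(2N_3)}\big).
\]
Proposition~\ref{prop:hit} now gives (a), since $r\le N_2$.

(b) Choose $j$ and a unit vector $x$ such that the $j$th Fourier block $V_j$ of $\cV$ has $\|V_jx\|_2^2=\mu$. Put $y=MV_jx$, a deterministic vector with $\|y\|_2^2\ge\mu$. Suppose that $\cZ\in R(\cA)\cap\lambda^{-1}\partial f(\Xt)$. Then $z=Z_jx$ lies in the range of $A_j^*$, and
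\[
U^Tz=y,\qquad\|z\|_2\le\sqrt{N_3}\,\sigma_{\max}(\cZ_{(1)})\le2\sqrt{N_3}.
\]
If $N_1<r$, then $y$ almost surely lies outside the range of the $r\times N_1$ Gaussian matrix $U^TA_j^*$, so no such $\cZ$ exists. In general, the display forces the projection of the unit vector $Uy/\|y\|_2$ onto the range of $A_j^*$ to have squared norm at least $\mu/(4N_3)$. This squared norm has mean at most $N_1/N_2$, and Markov's inequality applies.
\end{proof}

\begin{remark}\rm
Theorem~\ref{thm:lowrank} places no restriction on $K$ or on the condition number of $\Sigma$. For an $N\times N\times N$ tensor of bounded coherence, $O(r+\log N)$ slices suffice, whereas the tensor nuclear norm needs $N$. For $K=1$ the model is a Fourier-domain form of column-wise sketching of a low-rank matrix. The guarantees for that problem in \cite{SLJR,NV} involve multiplicative logarithms or higher powers of $r$.
\end{remark}

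\section{Conclusions and Future Work}\label{sec:con}
We have shown that exact recovery from Gaussian t-product measurements has a phase transition at the squared t-width of the descent cone. This determines when the regularized Kaczmarz algorithm returns the measured tensor, and the same tools give a low-rank model that works with few slices.

Several questions remain. Theorem~\ref{thm:main} locates the threshold sharply only when $w$ is large compared with $K\log(2N_2KN_3)$. We do not know whether the factor $K$ can be replaced by $\sqrt K$, as in Proposition~\ref{prop:hit}, or whether $w^{4/3}$ can be replaced by $w$ in the failure bound. It would also be valuable to treat noisy data and non-Gaussian sensing tensors, such as the blurring operators that arise in deconvolution.

\end{document}
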